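# One-way Communication and Sketching over Finite Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sanyal (2016), improving on Kannan, Mossel and Yaroslavtsev, showed that under the uniform distribution a $c$-bit one-way protocol for $f(x\oplus y)$ yields an $\mathbb F_2$-linear sketch of $f$ of dimension $O(c)$. We prove a theorem of this kind for every finite group $G$. The place of linear sketches is taken by *coset sketches*, which record a coset of a subgroup together with a few phases.

Let $f:G\to\{+1,-1\}$, and suppose that $f(yx)$ has a one-way protocol of cost $c\ge2$ and error $\epsilon$ on uniform inputs. Then for every constant $\delta>0$, $f$ has a coset sketch with error $(2+\delta)\epsilon$ on a uniform input and cost $O_\delta(c^2\log c+c\log(1/\epsilon))$. The bound does not depend on $G$. For some groups, cost $\Omega(c\log c)$ is necessary at small constant error. For one-way protocols with three players we obtain worst-case randomized sketches of cost $O_\delta(c^8\log c)$, with additional error $\delta$.

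The proof tracks the entropy of Alice's input modulo a subgroup and modulo its commutator subgroup. It gives a form of Chang's lemma for all finite groups, and it uses the classification of finite simple groups.

---

We begin with the notion of a sketch. A *character* is a homomorphism to the unit circle $\mathbb T$.

**Definition 1** (Coset sketch). Let $H\le G$, and let $\chi_1,\dots,\chi_d$ be characters of $H$. Fix a representative $t_\omega$ of each left coset $\omega\in G/H$. The sketch of $z\in\omega$ is
$$\mathrm{sk}(z)=\big(\omega,\ \chi_1(t_\omega^{-1}z),\dots,\chi_d(t_\omega^{-1}z)\big).$$
A decoder $\varphi:G/H\times\mathbb T^d\to\{+1,-1\}$ is *correct on $z$ at precision $r$* if it outputs $f(z)$ whenever each phase of $\mathrm{sk}(z)$ is perturbed by an angle of at most $\pi2^{-r}$. The *cost* is $\lceil\log[G:H]\rceil+dr$.

The update $z\mapsto yz$ replaces $\omega$ by $y\omega$ and multiplies the $i$-th phase by $\chi_i(t_{y\omega}^{-1}yt_\omega)$. So a coset sketch gives a one-way protocol for $f(yx)$ of the same cost. With $d\lceil\log N\rceil$ more bits for rounding, it gives a streaming algorithm for products of $N$ elements. On $\mathbb F_2^n$, the least cost of a coset sketch equals the least dimension of a linear sketch.

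Our question is whether every protocol can be replaced by such a sketch. For $\mathbb F_2^n$ and uniform inputs this is the theorem of [KMY, San]. For worst-case inputs, Hosseini, Lovett and Yaroslavtsev [HLY] proved it for abelian groups of bounded exponent, given $\Omega(\log|G|)$ players. These proofs use the fact that all irreducible representations are one-dimensional.

For general groups, Parseval's identity and Jordan's theorem give a normal subgroup with $\log[G:H]\le2^{O(c)}$. This exponential loss is unavoidable for normal subgroups. For example, deciding whether an element of $A_n$ sends $1$ into $\{1,\dots,n/2\}$ takes $\lceil\log n\rceil$ bits, although $A_n$ is simple. The task is therefore to find a good non-normal subgroup.

The closest structural results come from additive combinatorics. Conant [Con] finds Bohr sets inside subgroups of bounded index in arbitrary finite groups, with ineffective bounds. Keevash and Lifshitz [KL], and Evra, Kindler and Lifshitz [EKL], restrict dense sets to cosets of stabilizers in $A_n$ and $\mathrm{SL}_n(q)$, with sharp bounds for those groups.

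Our greedy entropy argument is modelled on [San]. Section 2 uses the standard analysis of primitive linear groups, as in Weisfeiler [Wei] and Green [Gre]. The additional ingredients are the potential (1), the two entropy estimates of Section 3, and the form of Theorem 8 that makes them combine.

We use three known facts. A group is *quasisimple* if it is perfect and is simple modulo its centre.

**Fact 2.**

1. Every non-abelian finite simple group is alternating, of Lie type, or one of 26 sporadic groups. It is generated by two elements [AG].
2. If a simple group $S$ of Lie type has a nontrivial irreducible projective complex representation of dimension $u$, then $\log|S|=O(\log^2u)$. Indeed $u\ge q^{\Omega(\mathrm{rank})}$ by [LS], while $|S|\le q^{O(\mathrm{rank}^2)}$.
3. For $n\ge8$, a quasisimple group with central quotient $A_n$ is $A_n$ or its double cover. Faithful irreducible representations of the double cover have dimension at least $2^{(n-3)/2}$ (Schur).

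**Fact 3** ([Asc, §31]). Let $F$ be the largest nilpotent normal subgroup of a finite group $\Gamma$. Let $Q_1,\dots,Q_t$ be its components, that is, its subnormal quasisimple subgroups, and put $E=Q_1\cdots Q_t$. Distinct components commute, and the centralizer of $FE$ in $\Gamma$ is the centre of $FE$.

**Fact 4.** For distributions $p,q$ on a finite set, $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. If a $[0,1]$-valued function $\phi$ has mean $1/m$ under $q$, then data processing gives $\mathrm{KL}(p\|q)\ge(\mathbb E_p\phi)\log m-1$.

## 1 Notation

Logarithms are to base 2, and representations are complex and unitary. We write $\mathbf H$ for entropy, $L'$ for the commutator subgroup of $L$, and $\|\cdot\|$ for the Hilbert or operator norm. Norms of functions on $G$ use the uniform probability measure. The right regular representation is $(R_xg)(y)=g(yx)$.

For $f:G\to\{+1,-1\}$ put $f^+(x,y)=f(yx)$. Alice holds $x$ and sends one message to Bob, who holds $y$. The least costs of a protocol and of a coset sketch with error at most $\epsilon$ on uniform inputs are $D^{\to,U}_\epsilon(f^+)$ and $D^{sk,U}_\epsilon(f)$.

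Let $B$ be a nonempty subset of a finite group $H$, and let $X$ be uniform on $B$. For a representation $\sigma$ of $H$ put $\widehat B(\sigma)=\mathbb E\,\sigma(X)$. For $L\le H$, the entropy that $X$ lacks inside its coset $XL$ is
$$\Delta(L)=\log|L|-\mathbf H(X\mid XL)\ \ge0 .$$
In particular $\Delta(H)=\log(|H|/|B|)$. Our potential is
$$\Phi(H,B)=\Delta(H)+\Delta(H').\tag{1}$$

**Claim 5.** Let $L_1\le L_2\le H$, and let $Y$ be uniform on $L_2$ and independent of $X$. Then
$$\Delta(L_2)-\Delta(L_1)=\mathrm{KL}(XL_1\,\|\,XYL_1)\ge0.$$
In particular, $\Delta(H)\le\Phi(H,B)\le2\Delta(H)$.

**Proof.** Both sides of the identity equal $\log[L_2:L_1]-\mathbf H(XL_1\mid XL_2)$. $\square$

**Claim 6.** For every $L\le H$ there is an $x\in B$ with $\Phi(L,\,x^{-1}B\cap L)\le\Delta(L)+\Delta(L')$.

**Proof.** Conditioned on $XL=xL$, the element $x^{-1}X$ is uniform on $x^{-1}B\cap L$. The coset $XL'$ determines $XL$. So for $x$ uniform in $B$, the two terms of $\Phi(L,x^{-1}B\cap L)$ have means $\Delta(L)$ and $\Delta(L')$. $\square$

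By these claims, passing from $H$ to $L$ can lower the potential by at least
$$\mathrm{gain}(L)=\big(\Delta(H)-\Delta(L)\big)+\big(\Delta(H')-\Delta(L')\big),$$
and both brackets are nonnegative.

## 2 Subgroups Acting by Scalars

This section shows that in any irreducible representation, some subgroup of modest index acts by scalars on a nonzero subspace. We treat quasisimple groups first.

**Claim 7.** There is an absolute constant $C_0$ with the following property. If a quasisimple group $Q$ has a faithful irreducible representation $U$ of dimension $u$, then one of the following holds.

1. $\log|Q/Z(Q)|\le C_0\log^2u$.
2. $Q\cong A_n$ with $n\ge8$, and a subgroup of index at most $u^{2+\log\log u}$ fixes a nonzero vector of $U$.

**Proof.** Note that $u\ge2$. By Fact 2 we may assume $Q=A_n$ with $n\ge8$. Alternative 1 holds whenever $u\ge2^{\Omega(n)}$.

The representation $U$ occurs in an irreducible representation of $S_n$, indexed by a partition $\lambda$ whose first row $\lambda_1$ is at least as long as its first column. Let $d_\lambda$ be the number of standard tableaux of shape $\lambda$. Then $u\ge d_\lambda/2$, and $u=d_\lambda$ unless $\lambda$ is self-conjugate.

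Put $k=n-\lambda_1\ge1$. We have
$$d_\lambda\ge\binom{\lambda_1}{j}\qquad\text{for } j\le\min(k,\lambda_1).$$
To see this, take a subdiagram consisting of the first row and $j$ further boxes. Begin the first row with $1,\dots,j$. Any $j$ of the remaining $\lambda_1$ numbers can then fill the lower boxes.

If $\lambda_1\le n/10$, all hook lengths are at most $n/5$, so $d_\lambda\ge(5/e)^n$. If $\lambda_1>n/10$ and $k>\lambda_1/2$, then $j=\lfloor\lambda_1/2\rfloor$ gives $d_\lambda\ge2^{n/20-1}$. In both cases alternative 1 holds.

Otherwise $k\le\lambda_1/2$, so $k\le n/3$ and $\lambda$ is not self-conjugate. Hence $u\ge(2n/3k)^k\ge2^k$. By the branching rule, $A_{n-k}$ fixes a nonzero vector. Its index is at most $n^k$, and
$$\log n^k=k\log\frac{2n}{3k}+k\log\frac{3k}2\le(2+\log\log u)\log u.\qquad\square$$

**Theorem 8.** There is an absolute constant $C$ with the following property. Let $H$ be a finite group acting irreducibly on a space of dimension $D\ge2$, and put $\theta=3+2\log\log D$. Then there are subgroups $K_0\le K\le H$ and a $K$-irreducible subspace $W$, of dimension $m\ge1$, such that $K_0$ acts on $W$ by scalars and
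$$\log[H:K]\le\theta\log D,\qquad\log[K:K_0]\le C\log^2m.$$

**Proof.** Consider pairs $(K,W)$ in which $W\neq0$ is $K$-invariant and $[H:K]\le(D/\dim W)^\theta$. The whole group with the whole space is such a pair. Choose one with $m=\dim W$ minimal. If $m=1$, take $K_0=K$.

Otherwise let $\Gamma$ be the image of $K$ acting on $W$. Let $Z$ be the group of scalars in $\Gamma$, and let $K_0$ be its preimage in $K$. Minimality of $m$ gives:

> $(*)$ No subgroup of $\Gamma$ of index at most $(m/\dim W_1)^\theta$ preserves a nonzero proper subspace $W_1$ of $W$.

So $W$ is irreducible. Suppose a normal subgroup of $\Gamma$ had $j\ge2$ isotypic components. By Clifford's theorem, the stabilizer of one of them would have index $j$ and preserve a subspace of dimension $m/j$, contrary to $(*)$. Thus every normal subgroup acts isotypically. In particular, every abelian normal subgroup lies in $Z$.

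Take $F,E,Q_1,\dots,Q_t$ as in Fact 3. The centres of $F$ and of $FE$ both equal $Z$, so $\Gamma/Z$ acts faithfully on $FE$ by conjugation. It remains to show that $\Gamma$ induces only $2^{O(\log^2m)}$ automorphisms on each of $F$ and $E$.

*Automorphisms of $F$.* Suppose $F$ had nilpotency class $s\ge3$. The $(s-1)$-st term of its lower central series would be abelian and normal in $\Gamma$, hence central, which is impossible. So $F'\le Z$.

Every $g\in F\setminus Z$ is therefore conjugate to $\zeta g$ for some scalar $\zeta\ne1$, and so has trace zero. Hence coset representatives of $Z$ in $F$ are pairwise orthogonal in $\mathrm{End}(W)$, and $|F/Z|\le m^2$. The group $F/Z$ has at most $2\log m$ generators and $Z$ is cyclic. So the number of automorphisms of $F$ fixing $Z$ pointwise is at most
$$|\mathrm{Aut}(F/Z)|\cdot|\mathrm{Hom}(F/Z,Z)|\le(m^2)^{2\log m}\cdot m^2.$$

*Automorphisms of $E$.* As an $E$-module, $W$ is a multiple of a tensor product $U_1\otimes\dots\otimes U_t$, where $U_i$ is an irreducible representation of $Q_i$. Each $U_i$ is faithful, because $W$ is a multiple of $U_i$ as a $Q_i$-module. So the dimensions $m_i=\dim U_i$ satisfy $m_i\ge2$ and $\prod m_i\le m$. In particular $t\le\log m$.

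Suppose that alternative 2 of Claim 7 holds for some component, say $Q_1$. Let $J\le Q_1$ be the subgroup it provides, fixing $v\in U_1\setminus\{0\}$. The normalizer of $Q_1$ has index at most $t$ in $\Gamma$. Since $\mathrm{Aut}(A_n)=S_n$, the group $Q_1C_\Gamma(Q_1)$ has index at most 2 in that normalizer. Thus
$$\log[\Gamma:J\,C_\Gamma(Q_1)]\le1+\log\log D+(2+\log\log D)\log m_1\le\theta\log m_1.$$
Write $W=U_1\otimes W_2$. By Schur's lemma, $C_\Gamma(Q_1)$ acts only on the second factor. So $J\,C_\Gamma(Q_1)$ preserves $v\otimes W_2$, which has dimension $m/m_1$. This contradicts $(*)$.

Hence every $S_i=Q_i/Z(Q_i)$ satisfies $\log|S_i|\le C_0\log^2m_i$. As $Q_i$ is perfect and $S_i$ has two generators, $|\mathrm{Aut}(Q_i)|\le|\mathrm{Aut}(S_i)|\le|S_i|^2$. Conjugation permutes the components, so it induces at most $t!\prod_i|S_i|^2$ automorphisms of $E$. This is $2^{O(\log^2m)}$, because $\sum_i\log^2m_i\le\log^2m$. $\square$

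## 3 Relating Large Fourier Coefficients to Entropy

Fix $\eta\in(0,\frac12]$, and let $H,B,X$ be as in Section 1. In the next two claims, $\sigma$ is an irreducible representation of $H$ of dimension $D\ge2$ with $\|\widehat B(\sigma)\|>\eta$, and $K_0,K,W,m$ are given by Theorem 8.

The first claim always supplies a constant gain. The second supplies a larger gain when $m$ is large, which is when $K_0$ is expensive.

**Claim 9.** Some conjugate $L$ of $K_0$ satisfies $\Delta(H')-\Delta(L')\ge\eta^2/4$.

**Proof.** The group $K_0'$ acts trivially on $W$. By Frobenius reciprocity, $\sigma$ occurs in the permutation representation $\rho$ of $H$ on $\Omega=H/K_0'$.

Let $Y$ be uniform on $H'$ and independent of $X$. The $H'$-fixed vectors of $\sigma$ form an invariant subspace on which $H$ acts through an abelian group. Since $D\ge2$, this subspace is zero, so $\mathbb E\,\sigma(Y)=0$. Consequently the operator $M=\mathbb E\rho(X)-\mathbb E\rho(XY)$ has norm greater than $\eta$.

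For $\omega\in\Omega$, let $p_\omega$ and $q_\omega$ be the distributions of $X\omega$ and $XY\omega$. The $(\nu,\omega)$ entry of $M$ is $p_\omega(\nu)-q_\omega(\nu)$. Group elements act as permutations, so $\sum_\omega p_\omega(\nu)=\sum_\omega q_\omega(\nu)=1$ for every $\nu$. Therefore
$$\sum_\omega\Big(\sqrt{p_\omega(\nu)}+\sqrt{q_\omega(\nu)}\Big)^2\le4 .$$
By Cauchy–Schwarz, every $w\in\mathbb C^\Omega$ satisfies
$$|(Mw)(\nu)|^2\le4\sum_\omega\Big(\sqrt{p_\omega(\nu)}-\sqrt{q_\omega(\nu)}\Big)^2|w(\omega)|^2.$$
Summing over $\nu$ and using Fact 4, we get $\|M\|^2\le4\max_\omega\mathrm{KL}(p_\omega\|q_\omega)$.

The stabilizer of a maximizing $\omega$ is $L'$ for some conjugate $L$ of $K_0$. By Claim 5, $\mathrm{KL}(p_\omega\|q_\omega)=\Delta(H')-\Delta(L')$. $\square$

**Claim 10.** Some conjugate $L$ of $K_0$ satisfies $\Delta(H)-\Delta(L)\ge\eta^2\log m-1$.

**Proof.** By Frobenius reciprocity, $\sigma$ occurs in $\mathrm{Ind}_K^HW=\bigoplus_{\omega\in H/K}W_\omega$. So this space contains unit vectors $v,w$ with $|\mathbb E\langle Xv,w\rangle|>\eta$.

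Write $v=\sum a_\omega v_\omega$ and $w=\sum b_\omega w_\omega$, where $v_\omega,w_\omega\in W_\omega$ are unit vectors and $a_\omega,b_\omega\ge0$. Put $\phi_\omega(x)=|\langle xv_\omega,w_{x\omega}\rangle|^2\in[0,1]$. Since $\sum_\omega b_{X\omega}^2=1$, Cauchy–Schwarz gives
$$\eta<\mathbb E\sum_\omega a_\omega b_{X\omega}\sqrt{\phi_\omega(X)}\le\Big(\sum_\omega a_\omega^2\,\mathbb E\phi_\omega(X)\Big)^{1/2}.$$
So $\mathbb E\phi_\omega(X)>\eta^2$ for some $\omega=hK$.

The group $L=hK_0h^{-1}$ acts on $W_\omega$ by scalars, so $\phi_\omega(x)$ depends only on $xL$. The group $hKh^{-1}$ acts irreducibly on $W_\omega$. By Schur orthogonality, $\phi_\omega$ has mean $1/m$ on each left coset of $hKh^{-1}$, and hence on $H$.

By Claim 5, $\Delta(H)-\Delta(L)$ is the divergence of $XL$ from the uniform distribution on $H/L$. Fact 4 finishes the proof. $\square$

Use Claim 9 if $\log m\le2\eta^{-2}$, and Claim 10 otherwise. In either case we get a conjugate $L$ of $K_0$ with
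$$\mathrm{gain}(L)\ge\frac{\eta^4}{8}\max(1,\log m),\qquad\log[H:L]\le(\theta+C)\log D\cdot\max(1,\log m).\tag{2}$$

Now let $A\subseteq G$ satisfy $|A|\ge2^{-c}|G|$, where $c\ge2$. We run the following procedure.

**Step 1:** Set $H:=G$ and $B:=A$.

**Step 2:** If $\|\widehat B(\sigma)\|\le\eta$ for every irreducible $\sigma$ of $H$ of dimension at least 2, return $(H,B)$.

**Step 3:** Pick a $\sigma$ that violates this condition, and take $L$ as in (2). Take $x$ from Claim 6. Replace $(H,B)$ by $(L,\,x^{-1}B\cap L)$ and return to Step 2.

For characters $\chi_1,\dots,\chi_d$, let $\langle\chi_1,\dots,\chi_d\rangle_1$ denote the set of products $\prod\chi_i^{s_i}$ with $s\in\{0,\pm1\}^d$.

**Theorem 11** (Chang's lemma for finite groups). Let $G$ be a finite group, let $c\ge2$ and $\eta\in(0,\frac12]$, and let $A\subseteq G$ satisfy $|A|\ge2^{-c}|G|$. There are a subgroup $H$, an element $x\in G$, and characters $\chi_1,\dots,\chi_d$ of $H$ such that, with $B=x^{-1}A\cap H$:

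1. $\log[G:H]=O_\eta(c^2\log c)$, $d\le3c/\eta^2$, and $|B|\ge2^{-2c}|H|$.
2. $\|\widehat B(\sigma)\|\le\eta$ for every irreducible representation $\sigma$ of $H$ outside $\Psi=\langle\chi_1,\dots,\chi_d\rangle_1$.

If $G$ is abelian, we may take $H=G$.

**Proof.** Throughout the procedure, $B$ has the form $x^{-1}A\cap H$. The potential starts at no more than $2c$ and is nonnegative. By (2) it drops by at least $\eta^4/8$ in each iteration. So the procedure stops, and $|B|\ge2^{-2c}|H|$ at all times by Claim 5. For abelian $G$ it stops immediately.

Parseval's identity reads
$$\sum_\sigma\dim\sigma\cdot\|\widehat B(\sigma)\|_{HS}^2=|H|/|B|.$$
As in Gowers's argument for quasirandom groups [Gow], it follows that the representation picked in Step 3 has dimension $D\le2^{2c}\eta^{-2}$. So (2) gives $\log[H:L]=O_\eta(c\log c)\cdot\mathrm{gain}(L)$. The gains sum to at most $2c$, which proves the bound on the index.

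It remains to treat the characters of the final $H$, and here we repeat the usual proof of Chang's lemma [Cha]. Among the characters $\psi$ with $|\widehat B(\psi)|>\eta$, choose a maximal family $\chi_1,\dots,\chi_d$ such that $\prod\chi_i^{s_i}$ is nontrivial for every nonzero $s\in\{0,\pm1\}^d$. By maximality, every such $\psi$ lies in $\Psi$.

Choose $\zeta_i\in\mathbb T$ so that $y_i=\mathrm{Re}(\zeta_i\chi_i)$ satisfies $\mathbb Ey_i(X)>\eta$. Every nonempty product of distinct $y_i$ has mean zero on $H$. Using Jensen's inequality and $e^{\eta y}\le\cosh\eta+y\sinh\eta$ for $|y|\le1$, we obtain
$$e^{\eta^2d}\le\mathbb E\,e^{\eta\sum_iy_i(X)}\le2^{2c}\,\mathbb E_{h\in H}\,e^{\eta\sum_iy_i(h)}\le2^{2c}\cosh^d\eta\le2^{2c}e^{\eta^2d/2}.$$
Hence $d\le3c/\eta^2$. $\square$

## 4 Relating Communication to Sketch Complexity

Let $H,B,\Psi$ be as in Theorem 11. For $g:G\to[-1,1]$ and $\psi\in\Psi$, put
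$$g_\psi(z)=\mathbb E_{h\in H}\,\overline{\psi(h)}\,g(zh).$$
Then $|g_\psi|\le1$ and $g_\psi(zh)=\psi(h)g_\psi(z)$ for $h\in H$.

The map $Pg=\sum_{\psi\in\Psi}g_\psi$ is the orthogonal projection onto the $\Psi$-isotypic part of $L^2(G)$, viewed as an $H$-module. Put $T=\mathbb E_{b\in B}R_b$. Since $B\subseteq H$, decomposing $L^2(G)$ into irreducible $H$-modules gives
$$TP=PT,\qquad\|T(I-P)\|\le\eta.\tag{3}$$

**Claim 12.** Let $g_0=\sum_{\psi\in\Psi}a_\psi g_\psi$ with $|a_\psi|\le1$, and let $\kappa\in(0,1)$. Then $g_0(z)$ can be computed to within $\kappa$ from $\mathrm{sk}(z)$ at precision $r=\lceil\log(\pi6^d/\kappa)\rceil$.

**Proof.** For $z\in\omega$ we have $g_0(z)=\sum_\psi a_\psi g_\psi(t_\omega)\psi(t_\omega^{-1}z)$. There are at most $3^d$ terms. Each $\psi(t_\omega^{-1}z)$ is a product of at most $d$ phases of $\mathrm{sk}(z)$ or their inverses. Perturbing the phases therefore changes the sum by at most $3^dd\,\pi2^{-r}\le\kappa$. $\square$

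**Theorem 13.** Let $G$ be a finite group and $f:G\to\{+1,-1\}$. Let $\epsilon\in(0,\frac12)$ and $\delta\in(0,1]$, and suppose $D_\epsilon^{\to,U}(f^+)\le c$ with $c\ge2$. Then $f$ has a coset sketch with error at most $(2+\delta)\epsilon$ on a uniform input and with
$$\log[G:H]=O_\delta(c^2\log c),\qquad d=O_\delta(c),\qquad r=O_\delta(c+\log(1/\epsilon)).$$

**Proof.** Put $\gamma=\delta/20$, and fix a deterministic protocol of cost at most $c$ and error at most $\epsilon$. By Markov's inequality, at least a $\gamma/2$ fraction of Alice's inputs have error at most $(1+\gamma)\epsilon$ over Bob's input. Among these inputs, a set $A$ of density at least $2^{-c}\gamma/2$ shares a single message. If $g(y)$ is Bob's output on that message, then
$$\|R_af-g\|^2\le4(1+\gamma)\epsilon\qquad\text{for all }a\in A.$$

Apply Theorem 11 to $A$ with $\eta=\sqrt\gamma$. Since $xB\subseteq A$, we have $\|R_bf-R_{x^{-1}}g\|^2\le4(1+\gamma)\epsilon$ for all $b\in B$. The mean $Tf$ minimizes the expected squared distance to $R_bf$. Together with (3), this gives
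$$4(1+\gamma)\epsilon\ge\mathbb E_{b\in B}\|R_bf-Tf\|^2=\|f\|^2-\|Tf\|^2\ge(1-\gamma)\|f-Pf\|^2.$$
Thus $\|f-Pf\|\le2(1+2\gamma)\sqrt\epsilon$. The function $Pf$ is real, because $\Psi$ is closed under complex conjugation.

We round with the random threshold of [KMY]. Draw $\tau\in[-1,1]$ with density $1-|\tau|$, so that $\Pr[\tau\ge1-s]\le s^2/2$ for all $s\ge0$. The decoder computes $Pf(z)$ to within $\kappa=2\gamma\sqrt\epsilon$ using Claim 12. It outputs the sign of the real part of this value minus $\tau$.

The decoder can fail on $z$, for any allowed perturbation, only if
$$f(z)\tau\ge1-|f(z)-Pf(z)|-\kappa.$$
Its expected error is therefore at most
$$\tfrac12\big(\|f-Pf\|+\kappa\big)^2\le2(1+3\gamma)^2\epsilon\le(2+\delta)\epsilon.$$
Fix a value of $\tau$ for which the error is at most this expectation. $\square$

**Corollary 14.** Under the hypotheses of Theorem 13,
$$D^{sk,U}_{(2+\delta)\epsilon}(f)=O_\delta\big(c^2\log c+c\log(1/\epsilon)\big).$$
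Moreover, for every $N$ there is a deterministic streaming algorithm for $f(x_N\cdots x_1)$ with $O_\delta(c^2\log c+c\log(N/\epsilon))$ bits of state. Its error is at most $(2+\delta)\epsilon$ whenever the product is uniformly distributed.

For $G=\mathbb F_2^n$ we have $H=G$ and each character is a parity. Theorem 13 then returns the $O_\delta(c)$-dimensional sketch of [San].

## 5 Worst-case Inputs

Now let three players hold $x_1,x_2,x_3\in G$ and share random coins. The first sends a message to the second, the second sends a message to the third, and the third outputs a value for $f(x_3x_2x_1)$. We combine Theorem 11 with the sampling argument of Croot and Sisask [CS], followed by repeated averaging as in Sanders [Snd].

**Theorem 15.** Let $G$ be a finite group, and let $f$ be a $\pm1$-valued function on a subset $S\subseteq G$. Suppose such a protocol has messages of at most $c\ge2$ bits, and errs with probability at most $\epsilon$ on every triple whose product lies in $S$. Then for every $\delta\in(0,1]$ there is a distribution over coset sketches with
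$$\log[G:H]=O_\delta(c^8\log c),\qquad d,\,r=O_\delta(c^4),$$
which is correct on each $z\in S$ with probability at least $1-\epsilon-\delta$. In particular, the cost is $O_\delta(c^8\log c)$.

**Proof.** Sample the coins and independent uniform $x_1,x_2$, and run the first two players. None of this depends on $z$. Given the coins and both messages, $x_1$ and $x_2$ are independent and uniform on sets $A_1$ and $A_2$. The third player applies a fixed function $h:G\to\{+1,-1\}$.

Put $g(w)=\mathbb E_{a\in A_2}h(wa^{-1})$. Correctness on the input $x_3=zx_1^{-1}x_2^{-1}$ gives
$$\mathbb E\big[\tfrac12\big(1-f(z)g(zx_1^{-1})\big)\big]\le\epsilon\qquad\text{for every }z\in S.\tag{4}$$

Let $\ell=2c+\lceil\log(4/\delta)\rceil$. There are at most $4^c$ pairs of messages. So, except with probability $\delta/4$, both $A_1$ and $A_2$ have density at least $2^{-\ell}$. In the exceptional case we use a constant sketch. Otherwise we proceed as follows, with $\gamma=\delta/(16\ell)$.

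For $\mathbf a\in G^k$ put $g_{\mathbf a}(w)=\frac1k\sum_ih(wa_i)$. For $\mathbf a$ uniform in $(A_2^{-1})^k$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\|g_{\mathbf a}-g\|_\ell^\ell\le\big(O(\ell/k)\big)^{\ell/2}.$$
So for some $k=O(\ell/\gamma^2)$, at least half of these tuples are *good*, meaning $\|g_{\mathbf a}-g\|_\ell\le\gamma$.

Good tuples have density at least $2^{-\ell k-1}$ in $G^k$. By averaging, for some $\mathbf u\in G^k$ the set $A=\{t\in G:t^{-1}\mathbf u\text{ is good}\}$ has at least this density in $G$. Since $R_tg_{\mathbf a}=g_{t\mathbf a}$, we have $\|R_tg-g_{\mathbf u}\|_\ell\le\gamma$ for every $t\in A$.

Apply Theorem 11 to $A$ with $\eta=\frac12$, noting that $\ell k+1=O_\delta(c^4)$. For $b,b'\in B$ we get $\|R_{b^{-1}b'}g-g\|_\ell\le2\gamma$. The operator $T^*T$ is the average of these $R_{b^{-1}b'}$, and it is a contraction on $L^\ell(G)$. Put $g_0=(T^*T)^\ell Pg$, which is real. By telescoping and by (3),
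$$\|(T^*T)^\ell g-g\|_\ell\le2\ell\gamma,\qquad\|(T^*T)^\ell g-g_0\|_2\le4^{-\ell}.$$

For any function $\phi$, any $q\ge1$ and any $z$, Hölder's inequality gives $\mathbb E_{x_1\in A_1}|\phi(zx_1^{-1})|\le2^{\ell/q}\|\phi\|_q$. Hence, for every $z$,
$$\mathbb E_{x_1\in A_1}\big|(g-g_0)(zx_1^{-1})\big|\le4\ell\gamma+2^{\ell/2}4^{-\ell}\le\delta/2.\tag{5}$$

We have $g_0=\sum_{\psi\in\Psi}|\widehat B(\psi)|^{2\ell}g_\psi$. So $z\mapsto g_0(zx_1^{-1})$ has the form required by Claim 12, for the subgroup $x_1^{-1}Hx_1$ and the conjugated characters. Compute this function to within $\delta/4$, and compare the real part with a threshold uniform in $[-1,1]$.

The probability, over the threshold, that the decoder fails on $z$ is at most
$$\tfrac12\Big(1-f(z)g(zx_1^{-1})+\big|(g-g_0)(zx_1^{-1})\big|+\delta/4\Big).$$
By (4) and (5), and including the exceptional case, the total error is at most $\epsilon+\delta/4+\delta/8+\delta/4\le\epsilon+\delta$. $\square$

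**Corollary 16.** Suppose a streaming algorithm computes $f$ of the product of any three elements of $G$ with error $\epsilon$ and $c\ge2$ bits of state. Then for every $N$ and $\delta\in(0,1]$, products of $N$ elements can be handled with error $\epsilon+\delta$ and $O_\delta(c^8\log c+c^4\log N)$ bits of state. Shared random bits are not counted in the state.

## 6 A Superlinear Lower Bound

The linear bound of [San] does not extend to all groups. Our example is adapted from Eberhard's example of an approximate group with a large symmetric quotient [Ebe].

Let $p>n!$ be prime, and let $G=\mathbb Z_p^n\rtimes S_n$ with product $(u,\alpha)(v,\beta)=(u+\alpha v,\alpha\beta)$. Put
$$\Lambda(u)=\sum_{i=1}^n\cos(2\pi u_i/p),\qquad f(u,\alpha)=\mathrm{sgn}\,\Lambda(u).$$

**Theorem 17.** For every fixed $\epsilon>0$ and all large $n$, we have $D_\epsilon^{\to,U}(f^+)=O_\epsilon(n)$. Every coset sketch of $f$ with error at most $1/20$ on a uniform input has $\log[G:H]=\Omega(n\log n)$, regardless of how many characters it uses.

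**Proof.** Alice, holding $(v,\beta)$, rounds each $v_i$ within $\mathbb Z_p$ to accuracy $\xi p$. This takes $O(n\log(1/\xi))$ bits. Bob, holding $(u,\alpha)$, evaluates $\Lambda(u+\alpha v)$ using the rounded vector.

Over his uniform $u$, the error in this value is a sum of independent centred terms, of total variance $O(\xi^2n)$. By Chebyshev's inequality and the Berry–Esseen theorem, the sign is wrong with probability $O(\sqrt\xi+n^{-1/2})$. A small constant $\xi$ gives the upper bound.

For the lower bound we may assume $[G:H]<p$. Then $H$ contains $\mathbb Z_p^n$, so $H=\mathbb Z_p^n\rtimes K$ with $[S_n:K]=[G:H]$. The group $H'$ contains every vector that sums to zero on each orbit of $K$.

Let $g(z)=\varphi(\mathrm{sk}(z))$. This function is invariant under right multiplication by $H'$. Fix $\alpha$. If $i$ is not fixed by $K$, multiplication by a uniform element of $H'\cap\mathbb Z_p^n$ makes $u_{\alpha(i)}$ uniform. So $g$ is uncorrelated with $\cos(2\pi u_{\alpha(i)}/p)$. If $K$ has $k$ fixed points, Cauchy–Schwarz now gives
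$$\mathbb E[g\Lambda]\le\sqrt{k/2}.$$

On the other hand, $\|\Lambda\|_2^2=n/2$ and $\|\Lambda\|_4^4\le3\|\Lambda\|_2^4$. By Hölder's inequality, $\mathbb E[f\Lambda]=\|\Lambda\|_1\ge\|\Lambda\|_2/\sqrt3$. Since $\|f-g\|_2\le2/\sqrt{20}$,
$$\mathbb E[g\Lambda]\ge\Big(\frac1{\sqrt3}-\frac2{\sqrt{20}}\Big)\sqrt{n/2}\ge\frac18\sqrt{n/2}.$$
Hence $k\ge n/64$, and $[G:H]\ge n!/(n-k)!\ge k!$. $\square$

At small constant error, the largest sketch cost forced by a $c$-bit protocol on uniform inputs therefore lies between $\Omega(c\log c)$ and $O(c^2\log c)$. We do not close this gap.
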